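# Unimodal Bandits without Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits whose arms are the vertices of a tree and whose expected reward is unimodal along every path. The main theorem of Yu and Mannor (2011) bounds the regret in terms of the maximal degree and the diameter of the tree. We prove this bound with the same assumptions and constants, using one counting argument and one Chernoff bound. Our algorithm omits their line search and estimates each arm at most once. A change of algorithm is unavoidable: we show that the original algorithm violates the bound.

## 1. Introduction

When rewards are unimodal on a tree, an arm that beats its neighbors beats every other arm. A learner can therefore find the best arm while leaving most of the tree unexplored. Theorem 5.1 of Yu and Mannor (2011) quantifies this. For a tree with $m$ vertices, maximal degree $d$ and diameter $\ell$, in which neighboring expected rewards differ by at least $D_L$, it states the regret bound

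$$
L_T\le \frac{2d\ell}{D_L^2}\log\big(2(d+1)T\big)+\frac{8\ell}{(1-1/\varphi)D_L^2}\log T+\frac{32\ell\log T}{D_L^2T}\log_\varphi^2 m+4\ell\log_\varphi m, \tag{1}
$$

where $\varphi$ is the golden ratio. The bound is claimed for the Graphical Line Search Elimination (GLSE) Algorithm, which alternates between sampling a neighborhood and running a golden section search along a path.

Our first contribution is a short, self-contained proof that (1) is achievable. We start in the middle of the tree and move to the first neighbor that looks better. Without noise, this walk compares about $d\ell/2$ pairs of arms at most. With noise, it suffices that these same comparisons come out correctly. The algorithm uses the same information as GLSE and satisfies (1) for every tree and every horizon. When $\ell\ge2$, only the first of the four terms is needed.

Our second contribution explains why we prove (1) for a different algorithm. As a statement about GLSE itself, the theorem is false. The line searches can cost order $\ell\log\ell\,\log T/D_L^2$ on trees of maximal degree four, even when all their answers are correct.

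Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the regret bound, and Section 5 states the lower bound for GLSE. Both are proved in Section 6, independently of each other. Section 7 closes with an open question.

## 2. Related Works

Yu and Mannor (2011) reach (1) through several layers. They start from the PAC sampling guarantee of Even-Dar et al. (2002), build a noisy golden section search on it, adapt that search to finite paths, and call it repeatedly on subtrees. Their proofs are deferred to a separate report, which we have not consulted. We use none of these intermediate results.

Combes and Proutiere (2014) give an asymptotically optimal algorithm for unimodal bandits on graphs, and Saber et al. (2021) give another with a more concise analysis. These algorithms do not need $D_L$ and have a better coefficient of $\log T$. Their analyses take several pages, however, and their finite-time bounds contain a term linear in $m$, so they do not imply (1). Karnin (2016) studies the related problem of identifying the best arm.

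The closest argument that we know is that of Nguyen et al. (2019, Corollary 1). They run the Successive Rejects algorithm on each neighborhood along a steepest path, quote its error bound, and take a union bound over the path. Their result concerns identification rather than regret, and the sampling budget it requires has a factor $\log d$ that multiplies $d\log T$ and is absent from (1). Our proof shares their outline of local search followed by a union bound, but needs no best-arm subroutine. Benadè et al. (2026) also convert local search into bandit algorithms.

Our ingredients are classical. Simulating a noiseless algorithm by repeating each comparison is the standard baseline in noisy computation (Feige et al., 1994). A running champion that meets challengers in turn appears, for example, in Falahatgar et al. (2017). The final estimate is the usual one for explore-then-commit strategies (Lattimore & Szepesvári, 2020, Chapter 6). What we add is the count that yields the constants of (1), and the counterexample for GLSE.

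## 3. Unimodality: Model and Assumptions

The arms are the vertices of a known tree $\mathcal G$ with $m\ge2$ vertices, maximal degree $d$ and diameter $\ell$. Arm $v$ has an unknown expected reward $\bar r(v)\in[0,1]$, and $v^*$ denotes a maximizer of $\bar r$. The first two assumptions are Assumptions 3.3 and 3.4 of Yu and Mannor (2011).

**Assumption 3.1** (Unimodality). Along every path of $\mathcal G$, the function $\bar r$ strictly increases up to some vertex, possibly an endpoint, and strictly decreases after it.

**Assumption 3.2** (Separation). There is a known $D_L\in(0,1]$ such that $|\bar r(u)-\bar r(w)|\ge D_L$ for every edge $\{u,w\}$.

Yu and Mannor leave the noise model implicit. The sampling guarantee they quote is for bounded rewards, whereas their experiments use Gaussian rewards of unit variance. We cover both.

**Assumption 3.3** (Noise). All rewards are independent, and there is a known $\sigma\in(0,1]$ such that every reward $X$ of every arm $v$ satisfies $\mathbb E\,e^{\lambda(X-\bar r(v))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

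Gaussian rewards of unit variance have $\sigma=1$. Rewards in $[0,1]$ have $\sigma=1/2$, by Hoeffding's lemma (Hoeffding, 1963).

### 3.1. Regret

The horizon $T\ge1$ is known. An algorithm that plays $x_1,x_2,\ldots$ has regret

$$
L_T=\sum_{t=1}^T\big(\bar r(v^*)-\mathbb E\,\bar r(x_t)\big).
$$

Each step costs at most $1$, and playing $v^*$ costs nothing. Logarithms without a subscript are natural.

## 4. Unimodal Bandits on Trees

To *score* a vertex $v$ is to play it $\tau$ times and record its average reward $\widehat r(v)$. The Climbing Algorithm scores each vertex at most once and keeps a *champion* $x$ with the highest score so far. All arbitrary choices follow a fixed order on the vertices.

> **Algorithm 1** Climbing Algorithm
>
> **Input:** a tree $\mathcal G$ and a positive integer $\tau$.
>
> 1. Take a longest path $(p_0,\ldots,p_\ell)$ and let $h=\lfloor\ell/2\rfloor$. Score $a=p_h$ and $b=p_{h+1}$, and let $x$ be the one with the higher score.
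> 2. While $x$ has an unscored neighbor $y$: score $y$, and set $x:=y$ if $\widehat r(y)>\widehat r(x)$.
> 3. Play $x$ from then on.

**Theorem 4.1** (Regret of climbing). *Suppose that Assumptions 3.1–3.3 hold, and let $K=1+(d-1)\lfloor\ell/2\rfloor$. For every $\tau\ge1$, the Climbing Algorithm satisfies*

$$
L_T\le K\Big(\tau+T\,e^{-\tau D_L^2/(4\sigma^2)}\Big). \tag{2}
$$

*In particular, with $\tau=\lfloor(4\sigma^2/D_L^2)\log T\rfloor+1$, it satisfies*

$$
L_T\le K\Big(\frac{4\sigma^2}{D_L^2}\log T+2\Big), \tag{3}
$$

*and the right-hand side of (3) is at most that of (1).*

*Remark 1.* For $\ell\ge2$ and rewards in $[0,1]$, the bound (3) gives $L_T\le \frac{d\ell}{2D_L^2}\log T+d\ell$. The coefficient of $\log T$ is a quarter of that in the first term of (1).

*Remark 2.* The sample size of Yu and Mannor, $\tau=\lfloor(4/D_L^2)\log(2(d+1)T)\rfloor$, also works when $\ell\ge2$. Then $K\le d\ell/2$, so $K\tau$ is at most the first term of (1). The rest of (2) is at most $Ke^{1/4}/(2(d+1))\le\ell$, which is below the last term of (1).

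## 5. The Cost of Line Search

We recall the GLSE Algorithm with the parameters of Theorem 5.1 of Yu and Mannor (2011). It starts from an arbitrary root and works in passes. A pass samples the root and its neighbors and finds the empirically best one, $y$. If $y$ is the root, the algorithm commits to it. Otherwise, it deletes the root, keeps the subtree containing $y$, and runs a line search on a longest path $\mathcal P$ through $y$ in that subtree. The output $z\in\mathcal P$ becomes the root, and the other vertices of $\mathcal P$ are deleted.

The line search identifies $\mathcal P$ with $[0,1]$. It shrinks this interval by a factor $\varphi$ per round until its length is below $1/|\mathcal P|$, where $|\mathcal P|$ is the number of vertices of $\mathcal P$. Each round samples four points $(4/D_L^2)\log T$ times each. One line search therefore lasts at least

$$
\frac{16}{D_L^2}\,\log_\varphi|\mathcal P|\,\log T \tag{4}
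$$

steps.

**Proposition 5.1** (Lower bound for GLSE). *For every integer $k\ge2$, there is an instance with $d=4$, $\ell=6k$ and deterministic rewards that satisfies Assumptions 3.1–3.3, and on which GLSE, started at the center of the tree, has regret*

$$
L_T\ge\min\Big\{\frac T2,\ \frac{8k}{D_L^2}\log_\varphi(2k)\log T\Big\}\qquad\text{for all }T>8 .
$$

*This holds whichever vertex of $\mathcal P$ each line search returns. In particular, GLSE violates (1) for $k=20000$ and all sufficiently large $T$.*

*Remark 3.* Since $\log_\varphi(2k)$ is unbounded, GLSE satisfies no constant multiple of (1) either. Reusing the three points shared by consecutive rounds, as Yu and Mannor suggest in their Remark 4, does not alter this conclusion, because it divides (4) by at most four.

## 6. Proofs

### 6.1. Proof of Theorem 4.1

Consider the *exact run*, that is, the run of Algorithm 1 with $\bar r$ in place of $\widehat r$. It is deterministic.

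**The exact run ends at $v^*$.** The final champion is best among the scored vertices, which include all its neighbors. Every vertex $v\ne v^*$ has a strictly better neighbor, because $\bar r$ increases along the path from $v$ to $v^*$ by Assumption 3.1. Hence the final champion is $v^*$.

**It makes at most $K$ comparisons.** Call the distance from a vertex to $\{a,b\}$ its *depth*. No depth exceeds $h$. Indeed, a deeper vertex on the side of $a$ would be at distance at least $(h+1)+(\ell-h)>\ell$ from $p_\ell$. A deeper vertex on the side of $b$ would be at distance at least $2(h+1)>\ell$ from $p_0$.

The scored vertices always form a subtree containing $a$ and $b$, so an unscored neighbor of the champion is one level deeper than the champion. The successive champions thus have depths $0,1,2,\ldots$. Each already has a scored neighbor when it takes over, so it meets at most $d-1$ challengers in Step 2. A champion at depth $h$ meets none. Including Step 1, there are at most $1+(d-1)h=K$ comparisons. Consequently, at most $K+1$ vertices are scored, and one of them is $v^*$.

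**The real run is likely to copy it.** Draw the first $\tau$ rewards of every arm in advance, so that $\widehat r$ is defined on the whole tree. Suppose that $u$ beats $w$ in a comparison of the exact run. These two fixed vertices are neighbors, so $\bar r(u)-\bar r(w)\ge D_L$. By Assumption 3.3, the variable

$$
Z=\big(\widehat r(w)-\bar r(w)\big)-\big(\widehat r(u)-\bar r(u)\big)
$$

satisfies $\mathbb E\,e^{\lambda Z}\le e^{\lambda^2\sigma^2/\tau}$. Markov's inequality with $\lambda=\tau D_L/(2\sigma^2)$ gives

$$
\Pr\big(\widehat r(w)\ge\widehat r(u)\big)\le\Pr(Z\ge D_L)\le e^{-\tau D_L^2/(4\sigma^2)}=:q .
$$

With probability at least $1-Kq$, therefore, $\widehat r$ agrees with $\bar r$ on every comparison of the exact run. On this event the two runs coincide, by induction on the comparisons, so suboptimal arms are played at most $K\tau$ times. Off this event the regret is at most $T$. Hence $L_T\le K\tau+KqT$, which is (2).

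**Constants.** The stated choice of $\tau$ makes $qT\le1$, which gives (3). If $\ell\ge2$, then $K\le dh\le d\ell/2$. Since $\sigma\le1$ and $2\le(4/D_L^2)\log2$, the right-hand side of (3) is at most $(2d\ell/D_L^2)\log(2T)$, which is below the first term of (1). If $\ell=1$, then $K=d=1$, and the two summands of (3) are at most the second and the first term of (1), respectively. ∎

### 6.2. Proof of Proposition 5.1

Take a path $(y_0,y_1,\ldots,y_k,y_{k+1})$ and put $v^*=y_{k+1}$. To each $y_i$ with $0\le i\le k$, attach two paths, called *legs*, of $3k-2i$ new vertices each. Every vertex is within distance $3k$ of $y_0$, and both legs of $y_0$ attain this distance. Thus $y_0$ is the center, $\ell=6k$ and $d=4$.

Let $D_L=1/(8k+2)$, and define deterministic rewards by

$$
\bar r(v^*)=1,\qquad \bar r(v)=\tfrac12-D_L\operatorname{dist}(v,v^*)\quad\text{for }v\ne v^* .
$$

Distances to $v^*$ are at most $4k+1$, so the rewards lie in $[0,1]$. Along any path of a tree, the distance to a fixed vertex strictly decreases and then strictly increases, which gives Assumption 3.1. Assumptions 3.2 and 3.3 are immediate. Every play of an arm other than $v^*$ costs at least $1/2$.

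Let $1\le i\le k$, and suppose that pass $i$ starts at the root $y_{i-1}$ with the branch through $y_i$ intact. This is true for $i=1$. The pass selects $y=y_i$. In the subtree that it keeps, the two legs of $y_i$ reach distance $3k-2i$ from $y_i$. The legs of $y_j$ with $j>i$ reach only $3k-i-j$, and $v^*$ is at distance $k+1-i$. Both numbers are smaller than $3k-2i$.

Hence $\mathcal P$ consists of $y_i$ and its two legs, and $|\mathcal P|>2k$. The pass does not play $v^*$. If the line search returns $z\ne y_i$, then the deletion isolates $z$, and the algorithm never plays $v^*$. If it returns $y_i$, then any further pass starts at $y_i$ with the branch through $y_{i+1}$ intact.

By induction, GLSE cannot play $v^*$ before completing $k$ line searches on paths with more than $2k$ vertices. By (4), these take at least $(16k/D_L^2)\log_\varphi(2k)\log T$ steps. Each such step within the horizon costs at least $1/2$, which proves the lower bound.

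Finally, fix $k$, divide by $(k/D_L^2)\log T$, and let $T\to\infty$. The right-hand side of (1) tends to $48+48\varphi^2<174$, whereas the lower bound tends to $8\log_\varphi(2k)$. For $k=20000$ the latter exceeds $176$, because $\varphi^{22}<40000$. ∎

## 7. Discussion

The degree–diameter bound comes from a count: a walk from the middle of a tree crosses at most $\ell/2$ levels and tries fewer than $d$ arms on each. We have not addressed the results of Yu and Mannor on a continuum of arms or on change-points. It would be interesting to find an equally short argument that needs no knowledge of $D_L$ and attains the optimal coefficient of $\log T$, with no term linear in the number of arms.
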